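\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\TS}{\mathcal{S}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\esup}{ess\,sup}

\begin{document}
\title{Detection Delay When a Hidden Gaussian Process\\ Times the Change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sequential detection of a stationary Gaussian signal that appears in white noise, when the mechanism imposing the change can watch the hidden signal. We find the min-max average delay to first order. If the spectrum is rational, watching gains nothing. For every other spectrum, it makes the mean of the signal useless for detection, even when the view is noisy and late. We also solve the problem for a mechanism that may act only on events of probability at least $\eps$. For power-law memory we locate the transition between the two behaviors, with a closed-form delay at the critical exponent. A single test is asymptotically optimum in all cases.
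\end{abstract}

\section{Introduction}
Let $\{z_t\}_{t\in\mathbb Z}$ be a hidden stationary Gaussian process with mean $\mu$, and let $\tau\in\{0,1,\ldots\}$ be a changetime. We observe sequentially
\[
\xi_t=\eta_t\quad(1\le t\le\tau),\qquad \xi_t=z_t+\eta_t\quad(t>\tau),
\]
where the $\eta_t$ are i.i.d.\ $\Nor(0,1)$. We write $\Pro_t,\Exp_t$ when $\tau=t$ and $\Pro_\infty,\Exp_\infty$ when there is no change. This is a hidden Markov model (HMM) whose state is the history of $\{z_t\}$. A detector is a possibly randomized stopping time $T$ of $\F_t^\xi=\sigma\{\xi_1,\ldots,\xi_t\}$.

As in Moustakides \cite{M19}, $\tau$ is chosen by a \emph{change-imposing mechanism} that consults its own data $\{w_t\}$. The main case is $w_t=z_t$. We allow any scalar $\{w_t\}$ such that $\{(z_t,w_t)\}$ is stationary, jointly Gaussian and independent of $\{\eta_t\}$, with both variances positive. The pair is unaffected by the change. We assume it is \emph{regular}, meaning that the sigma-algebras $\G_t=\sigma\{z_s,w_s:s\le t\}$ have trivial intersection. At time $t$ the mechanism knows the whole past $\F_t^w=\sigma\{w_s:s\le t\}$.

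The example in \cite{M19} is this model with $\{z_t\}$ an AR(1) process. There, a mechanism that sees $z_t$ waits for the state that cancels the mean of the next observation, and the best probability of immediate detection does not depend on $\mu$. We ask \emph{for how long the mean can be kept hidden, and how rare a history the mechanism must wait for}. We will see that the first question is decided by whether the spectrum is rational, and the second by how fast the memory decays.

\section{Performance Measure}
To answer these questions we use the average detection delay. For $\eps\in[0,1]$, let $\A_t(\eps)$ consist of the events $A\in\F_t^w$ with $\Pro(A)\ge\eps$ and $\Pro(A)>0$. The mechanism selects $t$ and $A\in\A_t(\eps)$, and imposes the change at $t$ if $A$ occurs. Depending on whether it can also use the observations, we obtain
\begin{align*}
\J_\eps(T)&=\sup_{t\ge0}\ \sup_{A\in\A_t(\eps)}\Exp_t[T-t\mid T>t,A],\\
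\bar\J_\eps(T)&=\sup_{t\ge0}\ \sup_{A\in\A_t(\eps)}\esup\ \Exp_t[T-t\mid T>t,A,\F_t^\xi],
\end{align*}
where only times with $\Pro_\infty(T>t)>0$ are counted. Clearly $\J_\eps\le\bar\J_\eps$. For $w_t=z_t$, the extreme values of $\eps$ give the delay versions of the four cases of \cite{M19}.

\smallskip
\noindent i)~$\J_1$ is Pollak's measure \cite{Pollak}. The mechanism sees nothing.

\noindent ii)~$\bar\J_1$ is Lorden's measure \cite{Lorden}. The mechanism sees the observations.

\noindent iii)~$\J_0(T)=\sup_t\esup\Exp_t[T-t\mid T>t,\F_t^w]$. The mechanism sees the hidden process.

\noindent iv)~$\bar\J_0(T)=\sup_t\esup\Exp_t[T-t\mid T>t,\F_t^w\vee\F_t^\xi]$. The mechanism sees both.

\smallskip
For either measure the problem is
\begin{equation}
\inf_T\J_\eps(T)\quad\text{or}\quad\inf_T\bar\J_\eps(T),\qquad\text{subject to: }\Exp_\infty[T]\ge\gamma,
\label{eq:problem}
\end{equation}
and we solve it to first order as $\gamma\to\infty$. Intermediate values of $\eps$ replace the essential supremum over $\F^w_t$ by a conditional value-at-risk \cite{RU}. In the random changetime model of \cite{M08}, this amounts to bounding by $1/\eps$ the density with which the mechanism reweights its histories. A pattern of probability $\eps$ occurs on average once every $1/\eps$ samples. Hence $\eps=\gamma^{-r}$ with $r<1$ restricts the mechanism to patterns that are more frequent than false alarms.

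The delay measure with a general filtration $\{\F_t^w\}$ is defined in \cite{M19}, but only the probability of immediate detection is optimized there. The probability criterion has since been extended to longer windows for independent data \cite{TH}. First-order delay theory for dependent data was developed by Lai \cite{Lai}, and for HMMs in \cite{Fuh,FT}. Closest to our model is the work of Sun and Zou \cite{SZ}, who solve case ii) asymptotically for an autoregressive signal in white noise. Long memory is treated in \cite{CF}, for directly observed fractional processes. In these delay results the changetime has no access to a hidden process. We cover all four cases, every $\eps$ and every regular Gaussian signal.

\section{Candidate Test}
Let $\rho_k=\Cov(z_k,z_0)=\frac1{2\pi}\int_{-\pi}^{\pi}S(\omega)e^{ik\omega}d\omega$, and let $\Sigma_N$ be the covariance matrix of $(z_1,\ldots,z_N)$. The fluctuations of the signal supply Kullback--Leibler information at the rate
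\[
I=\frac1{4\pi}\int_{-\pi}^{\pi}\big[S(\omega)-\log(1+S(\omega))\big]d\omega>0,
\]
and an undisturbed mean adds $\mu^2/2$.

Let $\{v_t\}$ be the normalized innovations of $\{w_t\}$. They are i.i.d.\ $\Nor(0,1)$ and generate $\{\F_t^w\}$. The sequence $h_k=\Cov(z_t,v_{t-k})$, $k\ge0$, is square summable. Introduce the Hankel matrix $H_N=(h_{j+k})_{1\le j\le N,\,k\ge0}$, which maps $\ell^2$ to $\mathbb R^N$. Given $\F_t^w$, the first $N$ observations after a change at $t$ have mean
\begin{equation}
m=\mu\one_N+H_N\bv,\qquad\bv=(v_t,v_{t-1},\ldots),
\label{eq:m}
\end{equation}
where $\one_N$ is the vector of ones. Put $L=\log\gamma$ and $R=\log(1/\eps)\in[0,\infty]$, and define
\begin{equation}
E_N=\min_{u\in\ell^2,\ |u|^2\le2R}\tfrac12|\mu\one_N+H_Nu|^2,\qquad
D(\gamma,\eps)=\min\{N\ge1:\ NI+E_N\ge L\}.
\label{eq:D}
\end{equation}
The minimum is attained, by weak compactness if $R<\infty$ and because the range of $H_N$ is closed if $R=\infty$. One can read $E_N$ as the energy of the mean that the mechanism cannot cancel. It is nondecreasing in $N$ and lies in $[0,N\mu^2/2]$, so
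\begin{equation}
\frac{L}{I+\mu^2/2}\le D(\gamma,\eps)\le\frac LI+1.
\label{eq:range}
\end{equation}

A good test must collect this energy without knowing the shape of $m$. Because $H_N$ is Hankel, local averaging sends a mean that the mechanism can produce to another such mean. It will therefore suffice to look for slowly varying means. Let $n=\lceil\sqrt N\rceil$ and $N'=N-n+1$, and define the moving average
\[
(M_Ny)_j=\frac{y_j+\cdots+y_{j+n-1}}n,\qquad1\le j\le N'.
\]
Put $B_N=N^{1/4}M_N^\top M_N$, and let $\Psi_N$ be the log-likelihood ratio of $\Nor(0,\Id+\Sigma_N+B_N)$ to $\Nor(0,\Id)$ on $\mathbb R^N$. With $W=\lceil2L/I\rceil$ and $\nu=\log(2\gamma W)$, our candidate is
\begin{equation}
\TS=\inf\Big\{t\ge1:\ \max_{1\le N\le\min(t,W)}\Psi_N(\xi_{t-N+1},\ldots,\xi_t)\ge\nu\Big\}.
\label{eq:test}
\end{equation}
This is a window-limited rule in the sense of \cite{Lai}. It requires no knowledge of $\mu$, $\eps$ or $\{w_t\}$.

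\section{Min-Max Optimality}
Set $V_N=\sum_{j=1}^N\Var(\Exp[z_j\mid\G_0])$. By regularity the terms tend to zero, so
\[
\tr(H_NH_N^\top)\le V_N=o(N).
\]
Our first lemma shows that choosing an event of probability $\eps$ is essentially the same as choosing $u$ in \eqref{eq:D}.

\begin{lemma}\label{lem:event}
Fix $t,N,\eps$ and let $m$ be as in \eqref{eq:m}.

\noindent(a) Some $A\in\A_t(\eps)$ satisfies $\Exp\big[\{(|m|-\sqrt{2E_N})^+\}^2\mid A\big]\le4V_N$.

\noindent(b) Every $A\in\A_t(\eps)$ satisfies $\Pro\big(|M_Nm|<\sqrt{2E_{N'}}-x\sqrt{V_N}\mid A\big)\le e^{-x^2/2}$ for all $x>0$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

The second lemma shows that $\Psi_N$ collects both kinds of information. Call a covariance matrix $C$ \emph{admissible} if $\Id\preceq C\preceq\Id+\Sigma_N$ and $\tr(\Id+\Sigma_N-C)\le V_N$.

\begin{lemma}\label{lem:stat}
Fix $\delta\in(0,1)$ and let $y\sim\Nor(m,C)$. As $N\to\infty$, uniformly over $m\in\mathbb R^N$ and admissible $C$,
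\[
\Pro\big(\Psi_N(y)<(1-\delta)(NI+\tfrac12|M_Nm|^2)\big)\to0.
\]
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

We can now state a lower bound for all detectors and a matching upper bound for $\TS$. In both, the term $o(L)$ is uniform in $\eps\in[0,1]$, in $\mu$ and in the detector.

\begin{theorem}\label{th:lower}
If $\Exp_\infty[T]\ge\gamma$, then $\J_\eps(T)\ge D(\gamma,\eps)-o(L)$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\begin{theorem}\label{th:upper}
The test \eqref{eq:test} satisfies $\Exp_\infty[\TS]\ge\gamma$ and $\bar\J_\eps(\TS)\le D(\gamma,\eps)+o(L)$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Let $\J^*(\gamma,\eps)$ denote either infimum in \eqref{eq:problem}. For fixed $\mu$, the two theorems and \eqref{eq:range} give
\begin{equation}
\J^*(\gamma,\eps)\sim\J_\eps(\TS)\sim\bar\J_\eps(\TS)\sim D(\gamma,\eps),\qquad\text{uniformly in }\eps\in[0,1].
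\label{eq:main}
\end{equation}
For immediate detection, the optimum test depends on what the mechanism sees, and a wrong guess is costly \cite{M19}. For the first-order delay no guess is needed.

\section{The Role of Memory}
We now evaluate \eqref{eq:main} for fixed $\mu\ne0$, starting with the unrestricted mechanism. Write $h(\zeta)=\sum_{k\ge0}h_k\zeta^k$.

\begin{theorem}\label{th:rational}
(a) If $h$ is rational, then $\J^*(\gamma,\eps)\sim\dfrac{\log\gamma}{I+\mu^2/2}$ uniformly in $\eps\in[0,1]$.

\noindent(b) If $h$ is not rational, then $\J^*(\gamma,0)\sim\dfrac{\log\gamma}{I}$. Moreover, for every $T$, the exact values of $\J_0(T)$ and $\bar\J_0(T)$ do not depend on $\mu$.

\noindent(c) Suppose that $w_t$ is $z_{t-\Delta}$ plus independent white Gaussian noise, with any lag $\Delta\ge0$ and any noise variance, including zero. Then $h$ is rational if and only if $S$ is a rational function of $e^{i\omega}$.
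\end{theorem}
\begin{proof}See the Appendix.\end{proof}

In cases iii) and iv) there is thus no middle ground. The mean counts in full for ARMA signals and not at all for any other regular signal. The histories used in (b) may, however, be extremely rare. The next theorem says exactly when polynomially rare histories can do harm.

\begin{theorem}\label{th:poly}
Fix $r\in(0,\infty)$. Then $\J^*(\gamma,\gamma^{-r})\sim\log\gamma/(I+\mu^2/2)$ if and only if
\begin{equation}
\Var\big(\Exp[z_1+\cdots+z_N\mid\F_0^w]\big)=o(N).
\label{eq:WW}
\end{equation}
In particular this holds when $\sum_k|h_k|<\infty$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Condition \eqref{eq:WW} does not involve $r$. It is known from the theory of martingale approximation of stationary sums \cite{WW,ZW}.

For power-law memory we can describe the entire transition. Suppose $h_k\sim ck^{-p}$ with $c\ne0$ and $p>\frac12$. For $f\in L^2(0,\infty)$, $x>0$ and $r\in[0,\infty]$, define
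\[
(Kf)(s)=\int_0^\infty\frac{f(y)}{(s+y)^p}\,dy,\qquad
G(x,r)=\inf_{\|f\|^2\le2r}\ \frac12\int_0^x\big(\mu+c(Kf)(s)\big)^2ds.
\]

\begin{theorem}\label{th:power}
If $\log(1/\eps)/(\log\gamma)^{2p-1}\to r\in[0,\infty]$, then $\J^*(\gamma,\eps)\sim x(r)\log\gamma$, where $x(r)$ is the unique root of $Ix+G(x,r)=1$. For $0<r<\infty$,
\[
x(0)=\frac1{I+\mu^2/2}<x(r)<\frac1I=x(\infty).
\]
When $p=1$ and $0<r<\infty$, so that $\eps=\gamma^{-r+o(1)}$,
\begin{equation}
x(r)=\inf_{b>0}\ \frac{\sinh^2b+\pi^2c^2r}{I\sinh^2b+\frac12\mu^2b^2}.
\label{eq:closed}
\end{equation}
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

For a fractional ARIMA signal with memory parameter $d\in(0,\frac12)$ and $w_t=z_t$, we have $2p-1=1-2d<1$. The mean is then lost completely for $\eps=\gamma^{-r}$, however small $r>0$ is. With long memory, the loss in Theorem~\ref{th:rational}(b) is caused by histories that are far more frequent than false alarms.

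\section{Example}
Let $w_t=z_t=\mu+\sum_{k\ge0}h_kv_{t-k}$, where
\[
h_k=\sigma\alpha^k+\frac{c}{(k+1)^p},\qquad\sigma>0,\quad|\alpha|<1,\quad c\ge0,\quad p>\tfrac12.
\]
The function $h$ is a positive mixture of functions $1/(1-a\zeta)$ with $|a|<1$. It has positive real part on the unit disk and is therefore outer, so the $v_t$ are indeed the innovations. For $c=0$ we recover the AR(1) example of \cite{M19}. Factorizing $1+S$ then gives
\[
I=\frac12\Big(\frac{\sigma^2}{1-\alpha^2}-\log\lambda\Big),
\]
where $\lambda$ is the larger root of $\lambda^2-(1+\alpha^2+\sigma^2)\lambda+\alpha^2=0$.

Take the values $\alpha=0.5$, $\sigma^2=0.5$, $\mu=1$ used there. Then $I\approx0.1005$, and the optimum delay is asymptotically $1.67\log\gamma$ in all four cases. Now let $c>0$ be small. Since $I$ is continuous in $c$, cases i) and ii) hardly move. But $h$ is no longer rational, and in cases iii) and iv) the delay jumps to about $9.95\log\gamma$. An arbitrarily small perturbation of the model multiplies the asymptotic delay by nearly six.

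For $p=1$, formula \eqref{eq:closed} shows how the jump is resolved when $\eps=\gamma^{-r}$. Letting $c\to0$ with $\pi^2c^2r$ fixed, we obtain
\[
\begin{array}{c|ccccc}
\pi^2c^2r&0&0.1&1&10&\infty\\\hline
x(r)&1.67&2.22&3.42&6.75&9.95
\end{array}
\]

\section{Conclusion}
We determined the first-order min-max delay for every regular Gaussian signal in white noise, against a mechanism that times the change using hidden events of any prescribed rarity. The fluctuations of the signal always contribute their full information rate, while the contribution of the mean is given by the least-squares problem \eqref{eq:D}. Every finite-order ARMA model suggests that access to the hidden state is harmless to first order, and this conclusion fails for every other regular Gaussian signal with nonzero mean.

\appendix
We use Szeg\H{o}'s theorem \cite{GS}: for integrable $S\ge0$, $N^{-1}\log\det(\Id+\Sigma_N)\to\frac1{2\pi}\int\log(1+S)$. Also $\|\Sigma_N\|\le\sum_{|k|<N}|\rho_k|$ and $\rho_k\to0$. Hence
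\begin{equation}
\tfrac12\big[\tr\Sigma_N-\log\det(\Id+\Sigma_N)\big]=NI+o(N),\qquad\|\Id+\Sigma_N\|=o(N).
\label{eq:szego}
\end{equation}
A sequence that is $o(N)$ is $o(L)$ uniformly over $N\le W$. Define the contraction $U_n$ of $\ell^2$ by $(U_nu)_k=n^{-1}\sum_{i=0}^{n-1}u_{k-i}$, where $u_k=0$ for $k<0$. Then
\begin{equation}
\frac1n\sum_{i=0}^{n-1}\sum_{k\ge0}h_{j+i+k}u_k=\sum_{k\ge0}h_{j+k}(U_nu)_k.
\label{eq:shift}
\end{equation}

\smallskip
\noindent\textbf{Proof of Lemma~\ref{lem:event}:}
(a) Write a minimizer in \eqref{eq:D} as $u=a\hat u$ with $a\ge0$ and $|\hat u|=1$. The variable $Z=\langle\hat u,\bv\rangle$ is standard normal and $\F_t^w$-measurable. If $a<1$, let $A$ be the whole space. If $a\ge1$, let $A=\{|Z-a+1|\le1\}$. By symmetry of the normal density,
\[
\Pro(A)\ge e^{-(a-1)^2/2}\,\Pro(|Z|\le1)\ge0.68\sqrt e\,e^{-a^2/2}\ge e^{-a^2/2}\ge\eps.
\]
In both cases $\Exp[(Z-a)^2\mid A]\le4$. Now $H_N\bv=ZH_N\hat u+Y$, where $Y$ is centered, independent of $Z$, and satisfies $\Exp|Y|^2\le V_N-|H_N\hat u|^2$. Thus $\Exp[|H_N\bv-H_Nu|^2\mid A]\le4V_N$, and the triangle inequality gives (a).

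(b) By \eqref{eq:shift}, $M_Nm=\mu\one_{N'}+H_{N'}U_n\bv$. Put $d=\sqrt{2E_{N'}}$, which we may assume positive. If $R=\infty$, then $|M_Nm|\ge d$ almost surely, because $H_{N'}U_n\bv$ lies in the range of $H_{N'}$.

If $R<\infty$, let $dg$, with $|g|=1$, be the point of the convex set $\{\mu\one_{N'}+H_{N'}u:|u|^2\le2R\}$ nearest to the origin. Every point of this set has inner product at least $d$ with $g$. Therefore
\[
\langle g,\mu\one_{N'}\rangle\ge d+s\sqrt{2R},\qquad s=|H_{N'}^\top g|\le\sqrt{V_N}.
\]
We can write $\langle g,H_{N'}U_n\bv\rangle=-s'Z$ with $0\le s'\le s$ and $Z$ standard normal. Hence $|M_Nm|\ge d-sx$ unless $Z>\sqrt{2R}+x$. The latter event has probability at most $e^{-R-x^2/2}$. Dividing by $\Pro(A)\ge e^{-R}$ proves (b).\hfill$\square$

\smallskip
\noindent\textbf{Proof of Lemma~\ref{lem:stat}:}
Let $Q=\Id-(\Id+\Sigma_N+B_N)^{-1}$ and $q=m^\top Qm$, so that
\[
\Psi_N(y)=\tfrac12y^\top Qy-\tfrac12\log\det(\Id+\Sigma_N+B_N).
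\]
We have $\|M_N\|\le1$ and $\tr B_N=N^{1/4}N'/n\le N^{3/4}$. Since $Q\succeq\Id-(\Id+\Sigma_N)^{-1}$, admissibility gives $\tr(QC)\ge\tr\Sigma_N-V_N$. By concavity, $\log\det(\Id+\Sigma_N+B_N)\le\log\det(\Id+\Sigma_N)+\tr B_N$. Using \eqref{eq:szego} and $0\preceq Q\preceq\Id$, we get
\begin{align*}
\Exp\Psi_N&\ge NI+\tfrac12q-o(N),\\
\Var\Psi_N&=m^\top QCQm+\tfrac12\tr[(QC)^2]\le\|C\|(q+\tr C)=o(N)(q+N).
\end{align*}
By Chebyshev's inequality, $\Psi_N\ge(1-\frac\delta2)(NI+\frac12q)$ with probability tending to one, uniformly in $q\ge0$. Finally,
\[
Q\succeq\Id-(\Id+B_N)^{-1}\succeq\frac{B_N}{1+N^{1/4}},
\]
so $q\ge(1-N^{-1/4})|M_Nm|^2$.\hfill$\square$

\smallskip
\noindent\textbf{Proof of Theorem~\ref{th:lower}:}
We apply Lai's change-of-measure argument \cite{Lai} conditionally on the event of Lemma~\ref{lem:event}(a). Fix $\delta>0$, write $D=D(\gamma,\eps)$, and put $N=D-1-\lceil\delta L\rceil$. It suffices to prove $\J_\eps(T)\ge N(1-o(1))$ when $N\ge1$. The definition of $D$ gives
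\begin{equation}
NI+E_N\le(1-\delta I)L.
\label{eq:slack}
\end{equation}

Some $t\in\{0,N,2N,\ldots\}$ satisfies $\Pro_\infty(T>t)>0$ and $\Pro_\infty(T\le t+N\mid T>t)\le2N/\gamma$. Otherwise $\Pro_\infty(T>kN)\le(1-2N/\gamma)^k$ for all $k$, which would give $\Exp_\infty[T]\le\gamma/2$. Fix this $t$ and take $A$ from Lemma~\ref{lem:event}(a). Since $E_N\le L$ and $V_N=o(L)$, we have
\begin{equation}
\tfrac12|m|^2\le E_N+o(L)
\label{eq:energy}
\end{equation}
with probability $1-o(1)$ given $A$.

Under $\Pro_t$, given $\F_t^w\vee\F_t^\xi$, the vector $y=(\xi_{t+1},\ldots,\xi_{t+N})$ is $\Nor(m,C)$, where $C=\Id+\Sigma_N-H_NH_N^\top$ is admissible. Let $\Lambda$ be the log-likelihood ratio of this law to $\Nor(0,\Id)$, evaluated at $y$. Because $x-1-\log x$ increases for $x\ge1$, \eqref{eq:szego} yields
\begin{align*}
\Exp_t[\Lambda\mid\F_t^w]&=\tfrac12|m|^2+\tfrac12\big[\tr(C-\Id)-\log\det C\big]\le\tfrac12|m|^2+NI+o(L),\\
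\Var_t(\Lambda\mid\F_t^w)&=m^\top Cm+\tfrac12\tr[(C-\Id)^2]\le o(L)(|m|^2+L).
\end{align*}
Set $\lambda=(1-\delta I/2)L$. By \eqref{eq:slack}, \eqref{eq:energy} and Chebyshev's inequality, $\Pro_t(\Lambda>\lambda\mid A)=o(1)$.

Under both $\Pro_t$ and $\Pro_\infty$, the event $\{T>t\}$ has the same probability and is independent of $(\F_t^w,y)$. Under $\Pro_\infty$, $T$ is independent of $A$. Changing measure on $\{\Lambda\le\lambda\}$ therefore gives
\[
\Pro_t(T\le t+N\mid T>t,A)\le e^\lambda\frac{2N}\gamma+\Pro_t(\Lambda>\lambda\mid A)=o(1).
\]
None of the error bounds depends on $T$, $\mu$ or $\eps$, and $\delta$ is arbitrary.\hfill$\square$

\smallskip
\noindent\textbf{Proof of Theorem~\ref{th:upper}:}
Each $e^{\Psi_N}$ has mean one under $\Pro_\infty$. Markov's inequality and a union bound give $\Pro_\infty(\TS\le t)\le tWe^{-\nu}=t/(2\gamma)$. Hence $\Exp_\infty[\TS]\ge\sum_{t\ge0}(1-t/(2\gamma))^+\ge\gamma$.

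Fix $\delta\in(0,1/I)$ and put $N=D+\lceil\delta L\rceil$. For large $L$ we have $\delta L\le N\le W$ and $N'\ge D$, so $E_{N'}\ge E_D\ge(L-DI)^+$. Take any $t$ and $A\in\A_t(\eps)$. Apply Lemma~\ref{lem:event}(b) with $x\to\infty$ so slowly that $x^2V_W=o(L)$. With probability $1-o(1)$ given $A$,
\[
NI+\tfrac12|M_Nm|^2\ge NI+(L-DI)^+-o(L)\ge(1+\delta I)L-o(L).
\]
Since $\nu=L+o(L)$, Lemma~\ref{lem:stat}, used with a sufficiently small parameter, gives
\[
\Pro_t\big(\Psi_N(\xi_{t+1},\ldots,\xi_{t+N})<\nu\mid A,\F_t^\xi\big)\le p_1=o(1).
\]

To control the tail, let $s\ge t$. Given $\G_s\vee\F_s^\xi$, the next $W$ observations are Gaussian with an admissible covariance. Since $WI\ge2L$, Lemma~\ref{lem:stat} shows that $\Psi_W<\nu$ on this block with conditional probability at most $p_2=o(1)$, whatever the conditional mean. Surviving $k$ consecutive blocks thus has conditional probability at most $p_2^k$. Consequently
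\[
\Exp_t[\TS-t\mid\TS>t,A,\F_t^\xi]\le N+Wp_1+W\sum_{k\ge1}p_2^k=D+\delta L+o(L),
\]
uniformly in $t,A,\mu,\eps$. Let $\delta\to0$.\hfill$\square$

\smallskip
\noindent\textbf{Proof of Theorem~\ref{th:rational}:}
We use Kronecker's criterion (see \cite[Ch.~1]{Peller}): $h$ is rational if and only if, for some $N$ and some nonzero $a\in\mathbb R^N$,
\begin{equation}
\sum_{j=1}^Na_jh_{j+k}=0\quad\text{for all }k\ge0,\qquad\text{that is, }a^\top H_N=0.
\label{eq:rec}
\end{equation}

(a) By \eqref{eq:rec}, the columns $(h_{j+k})_{j\ge1}$ span a finite-dimensional subspace $\mathcal V$ of $\ell^2$. For every $N$, the range of $H_N$ consists of the truncations of elements of $\mathcal V$. On the compact unit sphere of $\mathcal V$ we have, uniformly, $\sum_{j\le N}f_j^2\to1$ and $\sum_{j\le N}f_j=o(\sqrt N)$. The projection of $\one_N$ onto the range of $H_N$ therefore has norm $o(\sqrt N)$. Hence $E_N=N\mu^2/2-o(N)$ uniformly in $R$, and \eqref{eq:main} gives the claim.

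(b) Now every $H_N$ is onto. For $\eps=0$ this gives $E_N=0$ and $D=\lceil L/I\rceil$. It also shows that the law of $m$ is equivalent to Lebesgue measure on $\mathbb R^N$ for every $\mu$. On $\{T>t\}$, the quantity $\Exp_t[\min(T-t,N)\mid T>t,\F_t^w\vee\F_t^\xi]$ is a function of the independent vectors $m$ and $(\xi_1,\ldots,\xi_t)$, and this function does not involve $\mu$. Its essential supremum is therefore free of $\mu$, whether or not we first average over $(\xi_1,\ldots,\xi_t)$ given $T>t$. Let $N\to\infty$ by monotone convergence and take the supremum over $t$.

(c) Relation \eqref{eq:rec} says that $\sum_ja_jz_j$ is uncorrelated with every $w_{-k}$, $k\ge0$. Here this reads $\sum_ja_j\rho_{j+k+\Delta}=0$ for all $k\ge0$. By Kronecker's criterion, a nonzero solution exists for some $N$ exactly when $\sum_{k\ge0}\rho_k\zeta^k$ is rational, which is equivalent to rationality of $S$.\hfill$\square$

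\smallskip
\noindent\textbf{Proof of Theorem~\ref{th:poly}:}
The variance in \eqref{eq:WW} is $b_N^2$, where $b_N=|H_N^\top\one_N|$. For $|u|^2\le2rL$, projecting onto $\one_N$ gives
\[
|\mu\one_N+H_Nu|\ge|\mu|\sqrt N-\sqrt{2rL}\,b_N/\sqrt N.
\]
Assume \eqref{eq:WW} and take $N=D-1$, which is of order $L$ by \eqref{eq:range}. Then $L>NI+E_N\ge N(I+\mu^2/2)-o(L)$. With \eqref{eq:range} and \eqref{eq:main} this proves sufficiency.

Suppose now that \eqref{eq:WW} fails. There are $\kappa\in(0,1]$ and infinitely many $N$ such that
\[
b_N\ge\kappa\sqrt N,\qquad b_i\le\kappa^{-1}b_N\sqrt{i/N}\quad(1\le i\le N).
\]
Indeed, if $b_N/\sqrt N$ is bounded we follow a subsequence approaching its upper limit, and otherwise we follow its record values. Fix such an $N$ and put $n=\lceil\kappa^2N/16\rceil$. Then $b_i\le b_N/4$ for $i<n$, and $b_n/n\le4b_N/(\kappa^2N)$.

Let $\hat u=H_N^\top\one_N/b_N$ and $f_j=\sum_kh_{j+k}\hat u_k$ for $j\ge1$. We have $f_1+\cdots+f_N=b_N$. Also $|f_{j+1}+\cdots+f_{j+i}|\le b_i$ for all $j\ge0$, since this sum is the inner product of $\hat u$ with a left shift of $H_i^\top\one_i$. By \eqref{eq:shift}, the vector $\bar f=H_NU_n\hat u$ therefore satisfies
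\[
\langle\one_N,\bar f\rangle\ge b_N-2\cdot\frac{b_N}4=\frac{b_N}2,\qquad\max_j|\bar f_j|\le\frac{4b_N}{\kappa^2N}.
\]
Choose $\theta\in(0,\kappa^4/32]$ with $\theta^2\mu^2\le2rI\kappa^2$, and let $u=-\theta\mu(N/b_N)U_n\hat u$. Then $|u|^2\le2rIN$ and
\[
|\mu\one_N+H_Nu|^2\le N\mu^2\big(1-\theta+16\theta^2/\kappa^4\big)\le N\mu^2(1-\theta/2).
\]
For $L=N[I+(1-\theta/4)\mu^2/2]$, this $u$ is feasible and $NI+E_N<L$. Thus $D>N$ along this sequence, and $\limsup D/L>1/(I+\mu^2/2)$.

Finally, if $\sum|h_k|<\infty$, put $s_j=\sum_{k\ge j}|h_k|$. Then $b_N^2\le s_1(s_1+\cdots+s_N)=o(N)$.\hfill$\square$

\smallskip
\noindent\textbf{Proof of Theorem~\ref{th:power}:}
We first show that $E_N/L\to G(x,r)$ for $N=\lfloor xL\rfloor$. Let $K_L$ be the integral operator with kernel $k_L(s,y)=L^ph_{\lceil sL\rceil+\lfloor yL\rfloor}$. The substitution $f(y)=L^{1-p}u_{\lfloor yL\rfloor}$ gives
\[
\frac{E_N}L=\min_{\|f\|^2\le2RL^{1-2p}}\ \frac12\int_0^{N/L}(\mu+K_Lf)^2ds.
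\]
All $f\in L^2$ may be allowed here, since averaging $f$ over the grid intervals preserves $K_Lf$ and does not increase the norm. We have $k_L(s,y)\to c(s+y)^{-p}$ and $|k_L(s,y)|\le\mathrm{const}\cdot(s+y)^{-p}$. So for each $s>0$ the kernel converges in $L^2(dy)$.

If $r<\infty$, any subsequence of minimizers $f_L$ has a further subsequence converging weakly to some $f$ with $\|f\|^2\le2r$. Along it $K_Lf_L\to cKf$ pointwise, and Fatou's lemma gives $\liminf E_N/L\ge G(x,r)$.

If $r=\infty$, the same inequality holds because $G(x,\infty)=0$. To see this, suppose $g\in L^2(0,x)$ is orthogonal to $Kf$ for all $f\in C_c(0,\infty)$. Then $\int_0^xg(s)(s+y)^{-p}ds=0$ for all $y>0$. Expanding in $s/y$ for $y>x$ shows that all moments of $g$ vanish, so $g=0$. The functions $Kf$ are therefore dense in $L^2(0,x)$.

For the upper limit, $f=0$ settles the case $r=0$. If $r>0$, take any $f$ of finite cost with $\|f\|^2\le2r$. Let $f_\delta(y)=(1-\delta)f(y-\delta)$ for $y>\delta$, and zero otherwise. Then $(Kf_\delta)(s)=(1-\delta)(Kf)(s+\delta)$, which tends to $Kf$ in $L^2(0,x)$ as $\delta\to0$. For fixed $\delta$, the function $f_\delta$ is feasible for large $L$, and $K_Lf_\delta$ is bounded uniformly in $s$ and $L$. Dominated convergence gives $\limsup E_N/L\le G(x,r)$.

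The function $G(\cdot,r)$ is nondecreasing and lies between $0$ and $x\mu^2/2$. It is continuous, because $|(Kf)(s)|\le\mathrm{const}\cdot\|f\|s^{1/2-p}$. The root $x(r)$ is thus unique, and monotonicity of $NI+E_N$ gives $D/L\to x(r)$. The values of $x(0)$ and $x(\infty)$ follow at once.

Let $0<r<\infty$. A small multiple, of suitable sign, of a nonzero $f\ge0$ in $C_c(0,\infty)$ shows that $G(x,r)<x\mu^2/2$. The infimum defining $G$ is attained, again by weak compactness and Fatou's lemma. If it were zero, the analytic function $cKf$ would equal $-\mu$ on $(0,x)$ and hence on $(0,\infty)$, although it vanishes at infinity. This proves the strict inequalities.

Now let $p=1$. By Hilbert's inequality, $K:L^2(0,\infty)\to L^2(0,1)$ is bounded. For $b>0$ and $\theta=\pi^2/\sinh^2b$, put
\[
F(b)=\min_f\big\{\|1+Kf\|^2+\theta\|f\|^2\big\}=\big\langle1,(\Id+\theta^{-1}KK^*)^{-1}1\big\rangle.
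\]
Then $1/F(b)$ is the minimum of $\|g\|^2+\theta^{-1}\|K^*g\|^2$ over $g\in L^2(0,1)$ with $\langle g,1\rangle=1$. We compute it by the classical Wiener--Hopf method.

Let $\hat\varphi$ be the Laplace transform of $\varphi(a)=e^{-a/2}g(e^{-a})$, $a>0$. The constraint becomes $\hat\varphi(\frac12)=1$. The operator $K^*$ becomes convolution with $1/(2\cosh(a/2))$, whose Fourier transform is $\pi/\cosh\pi\omega$. The quantity to be minimized is thus
\[
\frac1{2\pi}\int_{\mathbb R}|\hat\varphi(i\omega)|^2\Big(1+\frac{\sinh^2b}{\cosh^2\pi\omega}\Big)d\omega.
\]
Since $|\Gamma(\frac12+i\omega)|^2=\pi/\cosh\pi\omega$ and $\cosh^2\pi\omega+\sinh^2b=\cosh(\pi\omega+b)\cosh(\pi\omega-b)$, the weight equals $|\Phi(i\omega)|^2$, where
\[
\Phi(\zeta)=\frac{\Gamma(\frac12+\zeta)^2}{\Gamma(\frac12+\zeta+\frac{ib}\pi)\,\Gamma(\frac12+\zeta-\frac{ib}\pi)}.
\]
By Stirling's formula, $\Phi$ and $1/\Phi$ are bounded and analytic for $\operatorname{Re}\zeta\ge0$. By the Paley--Wiener theorem, $\hat\psi=\Phi\hat\varphi$ therefore ranges over the Laplace transforms of all $\psi\in L^2(0,\infty)$. We must minimize $\|\psi\|^2$ subject to $\int_0^\infty\psi(a)e^{-a/2}da=\Phi(\frac12)$, and the minimum is $\Phi(\frac12)^2$. Since $\Phi(\frac12)=|\Gamma(1+ib/\pi)|^{-2}=\sinh b/b$, we obtain $F(b)=b^2/\sinh^2b$.

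Replacing $f(y)$ by $(\mu/c)f(y/x)$ shows that the minimum of $\int_0^x(\mu+cKf)^2ds+c^2\theta\|f\|^2$ is $x\mu^2F(b)$. The problem defining $G$ is convex and $f=0$ is strictly feasible, so Lagrange duality gives
\[
G(x,r)=\sup_{b>0}\ \frac{\frac12x\mu^2b^2-\pi^2c^2r}{\sinh^2b}.
\]
Hence $Ix+G(x,r)>1$ exactly when $x$ exceeds the ratio in \eqref{eq:closed} for some $b>0$.\hfill$\square$

\end{document}
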